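# Optimal ℓ₁-Conversion for Multiple Kernel Learning with Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The conversion theorem of Kloft, Brefeld, Sonnenburg and Zien bounds the Rademacher complexity of multiple kernel learning (MKL) by a multiple of the $\ell_1$-norm complexity of all $M$ kernels. It can overshoot by a factor $\sqrt{\log M}$. We prove a conversion theorem, for arbitrary norms on the kernel weights, that charges each weight only for a subfamily of kernels. We compare it with the worst family that can be formed from any given pool of kernels. For every symmetric norm it is tight up to a universal constant, and its leading constant is exact. For every norm it is tight up to $O(\sqrt{\log\log M})$, and we show that no conversion of $\ell_1$-norm bounds can avoid this factor. For $\ell_p$-norm MKL, the $M$ kernels in the original theorem can be replaced by the worst $\lceil 2^{p^*}\rceil$ of them, where $p^*=p/(p-1)$.

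## 1 Introduction

Multiple kernel learning selects a predictor together with a mixture $\sum_{m=1}^M\theta_mk_m$ of base kernels (Lanckriet et al., 2004). A norm constraint on $\theta$ determines which mixtures are available. It therefore also determines how much data is needed to choose among them.

Let $H_M^p$ be the hypothesis class given by $\|\theta\|_p\le1$, and let $\mathscr R$ denote Rademacher complexity. Kloft et al. (2010a) proved the $\ell_1$-to-$\ell_p$ conversion theorem

$$\mathscr R(H_M^p)\le\sqrt{M^{1/p^*}}\;\mathscr R(H_M^1),\tag{1}$$

and observed that the argument applies to other norms. The appeal of (1) is that any $\ell_1$-norm bound can be inserted, including one that exploits special features of the kernels or the data. Its weakness is that the full cost of selecting one kernel out of $M$ is passed on to norms that make no such selection.

Later work has mostly treated one norm at a time. Kloft et al. (2011) extended (1) to an $\ell_q$-to-$\ell_p$ conversion. For kernels bounded by one, moment inequalities give the order $\sqrt{M^{1/p^*}\min(p^*,\log M)/n}$ (Cortes et al., 2010; Kloft and Blanchard, 2012). Kloft et al. (2010b) and Kakade et al. (2012) studied block norms and related regularizers, and Maurer et al. (2014) sharpened the $\ell_1$-norm bound using the largest eigenvalues of the kernels. Localized analyses give fast rates under assumptions on the correlations between kernels (Suzuki, 2011; Kloft and Blanchard, 2012). These results leave open how accurately $\ell_1$-norm complexities determine the complexity under a general norm. This article answers that question.

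### 1.1 Outline of the Results

Fix a pool of kernels, for example the $M$ kernels at hand. Let $\rho(s)$ be the largest $\ell_1$-norm complexity of $s$ kernels from the pool. Let $W$ be the largest complexity of $M$ kernels from the pool, repetitions allowed, under the norm of interest. We define an explicit functional $\Gamma$ of $\rho$ and the norm, and prove the following under a mild nondegeneracy condition.

- For every norm, $W\le(1+\varepsilon)\Gamma$ up to a remainder governed by the largest eigenvalue (Theorem 1).
- For every symmetric norm, the reverse inequality holds with $1-\varepsilon$ (Theorem 4).
- For every norm, $\Gamma=O(\sqrt{\log\log M})\,W$ (Theorem 5). No conversion of bounds on $\rho$ achieves a smaller order (Theorem 6).
- For the $\ell_p$-norm, $W$ has the exact order $\sqrt{M^{1/p^*}}\rho(2^{p^*})$ (Theorem 7).

In particular, (1) improves to

$$\mathscr R(H_M^p)\le C\sqrt{M^{1/p^*}}\max_{|S|\le\lceil2^{p^*}\rceil}\mathscr R(H_S^1),\tag{2}$$

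where $H_S^1$ is the $\ell_1$-norm class of a subfamily $S$ and $C$ is universal.

Section 2 derives the conversion and Section 3 proves its optimality. Section 4 works out particular norms, and Section 5 concludes. Three auxiliary results are proved in the appendices.

## 2 Conversion Bounds – A Subfamily View

In this section we define the functional $\Gamma$ and prove the upper bound. Throughout, $c$ and $C$ denote positive universal constants, $\asymp$ means equality up to such constants, and $M\ge2$.

### 2.1 Preliminaries

Let $x_1,\dots,x_n$ be independent random points of a Polish space. This covers i.i.d. samples as well as fixed samples, and hence both expected and empirical complexities. Let $\sigma_1,\dots,\sigma_n$ be independent Rademacher signs, independent of the sample.

A *pool* $\mathcal K$ is a nonempty set of kernels $k$, each with a measurable feature map $\psi_k$ into a separable Hilbert space. Let $\Theta\subset\mathbb R_+^M$ be compact, with $D:=\max_{\theta\in\Theta}\|\theta\|_1>0$. The main example is $\Theta=\{\theta\ge0:\|\theta\|\le1\}$ for a norm $\|\cdot\|$. For $\mathbf k=(k_1,\dots,k_M)\in\mathcal K^M$, put

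$$H_{\mathbf k}^\Theta=\Big\{x\mapsto\sum_m\sqrt{\theta_m}\langle w_m,\psi_{k_m}(x)\rangle:\ \sum_m\|w_m\|^2\le1,\ \theta\in\Theta\Big\}.$$

Writing $f_k=\|\frac1n\sum_i\sigma_i\psi_k(x_i)\|$, we have $\mathscr R(H^\Theta_{\mathbf k})=\mathbb EZ$, where

$$Z:=\sup_{h\in H^\Theta_{\mathbf k}}\frac1n\sum_i\sigma_ih(x_i)=\max_{\theta\in\Theta}\Big(\sum_m\theta_mf_{k_m}^2\Big)^{1/2}.\tag{3}$$

For the $\ell_1$-norm class of a family $S$, this is $Z_S:=\max_{k\in S}f_k$. Define

$$\rho(s)=\sup_{S\subset\mathcal K,\ 1\le|S|\le\min(s,M)}\mathbb EZ_S\quad(s=1,2,\dots),\qquad W=\sup_{\mathbf k\in\mathcal K^M}\mathscr R(H_{\mathbf k}^\Theta).$$

We call $\rho$ the *$\ell_1$-profile* of the pool. It is nondecreasing and subadditive. For real $u\ge0$ we set $\rho(u)=\rho(\max(1,\lceil u\rceil))$, and $\rho(\infty)=\rho(M)$. Our functional is

$$\Gamma=\inf_\pi\ \sup_{\theta\in\Theta}\Big(\sum_{m=1}^M\theta_m\,\rho\Big(\frac{\theta_m}{D\pi_m}\Big)^2\Big)^{1/2},\tag{4}$$

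where $\pi$ ranges over strictly positive probability vectors. A weight that is $u$ times its prior share thus pays for a selection among $u$ kernels. Measuring weights against a prior is an idea from PAC-Bayesian analysis (e.g., Meir and Zhang, 2003), where a logarithm takes the place of $\rho^2$.

Finally, let

$$R^2=\sup_{k,i}\operatorname{ess\,sup}k(x_i,x_i),\qquad\lambda=\sup_{k,\ \|w\|\le1}\frac1n\sum_i\mathbb E\langle w,\psi_k(x_i)\rangle^2,\qquad v=\max\Big(\sqrt{\frac\lambda n},\frac Rn\Big).$$

We assume $0<R<\infty$. Some statements also use the condition

$$\sup_{k\in\mathcal K}\sum_i\mathbb E\,k(x_i,x_i)\ge R^2.\tag{A}$$

It holds for every fixed sample and for all spherically normalized kernels. For i.i.d. data it holds as soon as $n\ge R^2/\sup_k\mathbb Ek(x,x)$.

### 2.2 The Conversion Theorem

For $0<\varepsilon\le1$, put $\Delta_\varepsilon=\frac{10}\varepsilon\log\big(\frac{125}\varepsilon\big)\sqrt D\,v$.

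**Theorem 1 (Conversion for arbitrary norms).** *For every pool, every $\Theta$ and every $\varepsilon\in(0,1]$,*

$$W\le(1+2\varepsilon)\,\Gamma+\Delta_\varepsilon.$$

*Under (A), in particular, $W\le C\,\Gamma$.*

Note that $\sqrt D\rho(1)\le\Gamma\le\sqrt D\rho(M)$. For the $\ell_p$-norm and the pool $\{k_1,\dots,k_M\}$, the last quantity is the right-hand side of (1).

Replacing $\Theta$ by $\Theta/D$ divides $W$, $\Gamma$ and $\Delta_\varepsilon$ by $\sqrt D$. We therefore take $D=1$ in the proofs of Theorems 1, 4 and 5. We need two lemmas. The first collects consequences of Talagrand's concentration inequality and is proved in Appendix A.

**Lemma 2.** *Let $D=1$, $\varepsilon\in(0,1]$ and $\tau=10v/\varepsilon$.*

*(a) Every $Z$ of the form (3) satisfies $\mathbb EZ^2\le(\mathbb EZ+v)^2$ and $\mathbb E\exp\big((Z-(1+\varepsilon)\mathbb EZ)/\tau\big)\le4$.*

*(b) For positive integers $L,s$, we have $\rho(Ls)\le(1+\varepsilon)\rho(s)+\tau\log(4L)$.*

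*(c) Under (A), $v\le3\rho(1)$.*

The second is a standard randomized rounding estimate (cf. Barman and Fawzi, 2018).

**Lemma 3.** *Let $S$ be the set obtained from $s$ independent draws from a probability vector $\pi$. If $0\le\theta\le s\pi$ and $\|\theta\|_1\le1$, then $\sum_m\theta_ma_m\le2\,\mathbb E_S\max_{m\in S}a_m$ for all $a\ge0$.*

**Proof.** For every index set $A$,

$$\theta(A)\le\min(1,s\pi(A))\le2(1-e^{-s\pi(A)})\le2\,\mathbb P(S\cap A\ne\emptyset).$$

Take $A=\{m:a_m>t\}$ and integrate over $t\ge0$. ∎

**Proof of Theorem 1.** Fix $\mathbf k$ and $\pi$, and let $\tau=10v/\varepsilon$. For $j\ge0$, let $s_j$ be the largest positive integer $s\le\lceil1/\min_m\pi_m\rceil$ with $\rho(s)<(j+1)\tau$. We omit those $j$ for which there is none. Let $S_j$ consist of the kernels indexed by $s_j$ independent draws from $\pi$, and set

$$Y=2\sum_je^{-(1+2\varepsilon)j}\,\mathbb E_{S_j}e^{Z_{S_j}/\tau}.$$

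This variable depends only on the sample and the signs. By Lemma 2(a),

$$\mathbb EY\le8\sum_{j\ge0}e^{-(1+2\varepsilon)j+(1+\varepsilon)(j+1)}\le\frac{16e^2}\varepsilon.$$

Given $\theta\in\Theta$, put

$$u_m=\theta_m/\pi_m,\qquad I_j=\{m:j\tau\le\rho(u_m)<(j+1)\tau\},\tag{5}$$

and $d_m=(f_{k_m}-(1+2\varepsilon)\rho(u_m))/\tau$. On $I_j$ we have $\theta_m\le s_j\pi_m$. Applying Lemma 3 to the restriction of $\theta$ to each $I_j$ gives $\sum_m\theta_me^{d_m}\le Y$.

The function $y\mapsto\log^2(e+y)$ is positive, increasing and concave on $[0,\infty)$. Since $\|\theta\|_1\le1$, Jensen's inequality yields $\sum_m\theta_m(d_m)_+^2\le\log^2(e+Y)$. By the triangle inequality, simultaneously for all $\theta\in\Theta$,

$$\Big(\sum_m\theta_mf_{k_m}^2\Big)^{1/2}\le(1+2\varepsilon)\Big(\sum_m\theta_m\rho(u_m)^2\Big)^{1/2}+\tau\log(e+Y).$$

Take the supremum over $\theta$, then the expectation, and use $\mathbb E\log(e+Y)\le\log(125/\varepsilon)$. Optimizing over $\pi$ proves the first claim. The second follows from $v\le3\rho(1)\le3\Gamma$. ∎

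## 3 Optimality of the Conversion

Every family $\mathbf k\in\mathcal K^M$ has profile at most $\rho$. No bound derived from that information alone can be smaller than $W$, so we compare $\Gamma$ with $W$. Repeating a single kernel $M$ times shows that $W\ge\sqrt D\rho(1)$. Under (A) it follows that

$$\sqrt D\,v\le3W.\tag{6}$$

### 3.1 Symmetric Norms

**Theorem 4.** *Let $\Theta$ be invariant under permutations of the coordinates. For every pool and every $\varepsilon\in(0,1)$,*

$$W\ge(1-3\varepsilon)\,\Gamma-2\Delta_\varepsilon.$$

*This remains true if $\pi$ is fixed to be uniform in (4).*

Together with Theorem 1 and (6), this gives $W\asymp\Gamma$ under (A). It also gives $W/\Gamma\to1$ whenever $\sqrt D\,v/\Gamma\to0$.

**Proof.** Fix $\theta\in\Theta$ and $\tau=10v/\varepsilon$. Use (5) with uniform $\pi$, so that $u_m=M\theta_m$. For nonempty $I_j$, put

$$w_j=\sum_{m\in I_j}\theta_m,\quad s_j=\min_{m\in I_j}\max(1,\lceil u_m\rceil),\quad L_j=\lceil4\varepsilon^{-2}e^{\varepsilon j}\rceil,\quad t_j=\max(1,\lfloor s_j/L_j\rfloor).$$

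Since $s_j\le2L_jt_j$, Lemma 2(b) gives

$$j\tau\le\rho(s_j)\le(1+\varepsilon)\rho(t_j)+\varepsilon j\tau+\tau\log(40/\varepsilon^2).$$

Consequently,

$$(1-\varepsilon)\rho(u_m)\le(1+\varepsilon)\rho(t_j)+2\Delta_\varepsilon\qquad(m\in I_j).\tag{7}$$

We now construct a family of $M$ kernels. Call $j$ *high* if $t_j\ge2$. In that case $u_m\ge s_j/2$ on $I_j$, so $|I_j|\le2M/s_j$. For each high $j$, take a list $S_j$ of $t_j$ kernels and give each of them $|I_j|$ positions. This uses at most $2M\sum_j1/L_j\le\varepsilon M$ positions. Fill the other positions with one kernel $k_0$.

For given sample and signs, permute $\theta$ as follows. For each high $j$, move the entries in $I_j$ to the positions of a kernel attaining $Z_{S_j}$. Let $w$ be the total weight of the remaining entries. Move the largest of them to the positions of $k_0$, as many as fit. There are at least $(1-\varepsilon)M$ such positions, so they receive weight at least $(1-\varepsilon)w$. Hence

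$$Z\ge\Big((1-\varepsilon)wf_{k_0}^2+\sum_{j\text{ high}}w_jZ_{S_j}^2\Big)^{1/2}.$$

The right-hand side is convex in $(f_{k_0},(Z_{S_j})_j)$. Apply Jensen's inequality and optimize over $k_0$ and the lists. This gives $W^2\ge(1-\varepsilon)\sum_jw_j\rho(t_j)^2$. By (7),

$$(1-\varepsilon)\Big(\sum_m\theta_m\rho(u_m)^2\Big)^{1/2}\le\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\,W+2\Delta_\varepsilon.$$

The claim follows because $(1-\varepsilon)^{3/2}/(1+\varepsilon)\ge1-3\varepsilon$. ∎

### 3.2 Arbitrary Norms

Without symmetry, we need weight vectors that put much of their mass on disjoint sets. We find them by a greedy construction from channel coding (Feinstein, 1954; Barman and Fawzi, 2018).

**Theorem 5.** *Under (A), for every $\Theta$,*

$$\Gamma\le C\sqrt{\log\frac{2\rho(M)}{\rho(1)}}\;W\le C'\sqrt{\log\log(8M)}\;W.$$

**Proof.** Let $\eta^0=0$. Recursively, let $\theta^l$ maximize $\|(\theta-\eta^{l-1})_+\|_1$ over $\Theta$, and let $\eta^l$ be the coordinatewise maximum of $\eta^{l-1}$ and $\theta^l$. Put $\kappa_s=\|\eta^s\|_1/s\le1$. The first $s$ maximal values are nonincreasing and sum to $s\kappa_s$. Thus $\|(\theta-\eta^s)_+\|_1\le\kappa_s$ for all $\theta\in\Theta$, and therefore

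$$\sum_{m:\ \theta_m>2\eta_m^s}\theta_m\le2\kappa_s.\tag{8}$$

Next we bound $\kappa_s$ for $s\le M$. Partition the positions into possibly empty cells $A_1,\dots,A_s$ such that $\eta^s=\theta^l$ on $A_l$. Then $\frac1s\sum_l\theta^l(A_l)=\kappa_s$. Assign a list $S$ of $s$ kernels to the cells in uniformly random order. For fixed sample and signs, a kernel attaining $Z_S$ lands on a uniformly random cell. The average of $Z^2$ over the orders is therefore at least $\kappa_sZ_S^2$. Lemma 2(a) and (6) now give

$$\kappa_s\,\rho(s)^2\le(W+v)^2\le16W^2.\tag{9}$$

Let $J=\lfloor\log_2(\rho(M)/\rho(1))\rfloor$. For $0\le j\le J$, let $s_j$ be the least positive integer with $\rho(s_j)\ge2^j\rho(1)$. Subadditivity gives $\rho(s_j)\le2^{j+1}\rho(1)$. Choose a strictly positive probability vector

$$\pi\ge\sum_{j=0}^J2^{-j-2}\,\eta^{s_j}/s_j,$$

and put $b_j=2^{j+3}s_j$. If $u_m=\theta_m/\pi_m$ exceeds $b_j$, then $\theta_m>2\eta_m^{s_j}$. By (8) and (9), these indices have total weight at most $32\cdot4^{-j}W^2/\rho(1)^2$.

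Lemma 2(b,c) gives $\rho(b_j)\le C2^j\rho(1)$, and $\rho(\infty)\le2^{J+1}\rho(1)$. Splitting the indices at the thresholds $b_0<\dots<b_J$, we obtain

$$\sum_m\theta_m\rho(u_m)^2\le C\rho(1)^2+C(J+1)W^2\le C'(J+1)W^2.$$

Finally, $\rho(M)\le\rho(1)(2+30\log(4M))$, again by Lemma 2(b,c). ∎

### 3.3 Limitations of Any Conversion

The factor in Theorem 5 cannot be removed by choosing another functional.

**Theorem 6.** *For infinitely many $M$ there are a norm on $\mathbb R^M$, an i.i.d. sample and two pools $\mathcal K,\mathcal K'$ satisfying (A), such that*

$$\rho_{\mathcal K'}(s)\le\rho_{\mathcal K}(s)\ \text{ for all }s,\qquad W_{\mathcal K'}\ge c\sqrt{\log\log M}\;W_{\mathcal K}.$$

Consider any rule that turns an upper bound on the profile into an upper bound on the complexity. On input $\rho_{\mathcal K}$ it must return at least $W_{\mathcal K'}$. It therefore overshoots by $c\sqrt{\log\log M}$ on every family from $\mathcal K$.

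The proof uses a Gaussian estimate, Proposition 9 in Appendix B.

**Proof.** *The norm.* Let $J$ be large and $L=4^J$. For $z\in\{\pm1\}^L$ and $a\in[L]^d$, write $z_a=(z_{a_1},\dots,z_{a_d})$. The positions are the triples $m=(j,a,y)$ with $J<j\le2J$, $a\in[L]^{2^j}$, and $y=z_a$ for some $z$. Their number satisfies $L\le M\le J(2L)^L$, so $\log\log M\le CJ$. Define

$$\theta^z_{(j,a,y)}=2^{-j}L^{-2^j}\,\mathbf 1\{y=z_a\}.$$

Let the unit ball consist of the vectors whose absolute values are dominated by a convex combination of the $\theta^z$. This defines a norm, since every coordinate is positive in some $\theta^z$. We have $D\le1$, and the maximum in (3) is attained at some $\theta^z$.

*The pools.* Let $x$ be uniform on $\{\sqrt Me_1,\dots,\sqrt Me_M\}$, and let $k_b(x,x')=\langle b,x\rangle\langle b,x'\rangle$. Put

$$\mathcal K=\{k_{e_1},\dots,k_{e_M}\},\qquad\mathcal K'=\{k_{b/2}:\|b\|_2=1\}.$$

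Both pools satisfy (A) for $n\ge M$. We have $\sqrt nf_{k_b}=|\langle b,G_n\rangle|$, where $G_n=n^{-1/2}\sum_i\sigma_ix_i$.

For fixed $M$, the vector $G_n$ converges in Wasserstein-1 distance to a standard Gaussian vector $g$. All the variables $\sqrt nZ$ in question are 1-Lipschitz functions of $G_n$, so their expectations converge uniformly. Šidák's (1967) inequality states that $\mathbb P(\max_{l\le s}|\langle b_l,g\rangle|\le t)\ge\mathbb P(|g_1|\le t)^s$ for unit vectors $b_l$. In view of the factor $1/2$, it gives $\rho_{\mathcal K'}\le\rho_{\mathcal K}$ for large $n$.

*The complexities.* Proposition 9 gives $W_{\mathcal K}\le C/\sqrt n$ for large $n$.

For $\mathcal K'$, let $A$ be the set of entries of $a$. Assign to position $(j,a,z_a)$ the kernel $k_{b/2}$ with $b=|A|^{-1/2}\sum_{i\in A}z_ie_i$. This vector is determined by $(a,z_a)$. In the Gaussian limit, choose $z_i=\operatorname{sign}g_i$. With $a$ uniform on $[L]^{2^j}$, Jensen's inequality gives

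$$\liminf_n\sqrt n\,W_{\mathcal K'}\ge\frac12\,\mathbb E\Big(\sum_j2^{-j}\,\mathbb E_a\frac{(\sum_{i\in A}|g_i|)^2}{|A|}\Big)^{1/2}\ge\frac{\mathbb E|g_1|}2\Big(\sum_j2^{-j}\,\mathbb E_a|A|\Big)^{1/2}.$$

Since $\mathbb E_a|A|\ge L(1-e^{-2^j/L})\ge2^{j-1}$, this is at least $c\sqrt J$. ∎

## 4 Instantiations of the Bound

We now evaluate the conversion for some common regularizers. Condition (A) is assumed throughout this section.

### 4.1 $\ell_p$-Norm MKL

**Theorem 7 (Sharp $\ell_1$-to-$\ell_p$ conversion).** *Let $p\in[1,\infty]$ and $\Theta=\{\theta\ge0:\|\theta\|_p\le1\}$. For every pool,*

$$\sqrt{M^{1/p^*}/8}\ \rho(2^{p^*})\le W\le C\sqrt{M^{1/p^*}}\,\rho(2^{p^*}).$$

Taking $\mathcal K=\{k_1,\dots,k_M\}$ gives (2). A threshold exponential in the exponent is familiar from norms of independent Gaussian variables (e.g., Latała et al., 2018). Here the dependence between the kernels is arbitrary. The proof uses the inequality $\rho(s^2)\le C\rho(s)$, which is Proposition 10 in Appendix C.

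**Proof.** We have $D=M^{1/p^*}$. Put $s=\min(M,\lceil2^{p^*}\rceil)$.

For the lower bound, repeat each of $s$ kernels $\lfloor M/s\rfloor$ times and fill any remaining positions arbitrarily. Spread $\theta$ evenly over the copies of a kernel attaining $Z_S$. Its total weight is $\lfloor M/s\rfloor^{1/p^*}\ge D(2s)^{-1/p^*}\ge D/8$.

For the upper bound, the case $s=M$ follows from $\Gamma\le\sqrt D\rho(M)$. Otherwise $\log s\ge p^*\log2$, and iterating Proposition 10 gives

$$\rho(u)^2\le C\rho(s)^2\Big(1+\frac{\log_+u}{\log s}\Big)^C\le C'\rho(s)^2\big(1+u^{1/p^*}\big).$$

With uniform $\pi$, the arguments of $\rho$ in (4) are $u_m=M^{1/p}\theta_m$. Their $p$-th power mean is at most one, and $1+1/p^*\le p$. Hence

$$\sum_m\theta_mu_m^{1/p^*}=\frac DM\sum_mu_m^{1+1/p^*}\le D.$$

Thus $\Gamma\le C\sqrt D\rho(s)$, and Theorem 1 applies. ∎

For example, take the $M$ coordinate kernels under the uniform distribution on $\{\pm1\}^M$. For large $n$, the central limit theorem gives $\rho(s)\asymp\sqrt{\log(2s)/n}$ for $s\le M$. For fixed $p>1$, bound (1) is then too large by a factor of order $\sqrt{\log M}$, whereas (2) has the correct order.

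### 4.2 Elastic-Net Regularization

Let $\Theta=\{\theta\ge0:\|\theta\|_1+\sqrt d\,\|\theta\|_2\le1\}$ with an integer $1\le d\le M$. Then, for every pool,

$$W\asymp\rho(M/d).$$

For the lower bound, repeat $\lfloor M/d\rfloor$ kernels $d$ times each, and put weight $1/(2d)$ on each copy of the best one. For the upper bound, let $s=\lceil M/d\rceil$. Lemma 2(b,c) gives $\rho(u)^2\le C\rho(s)^2(1+u/s)$. Since $1/2\le D\le1$, the uniform prior yields $\sum_m\theta_mu_m=M\|\theta\|_2^2/D\le2s$. Hence $\Gamma\le C\rho(s)$.

### 4.3 Non-Isotropic Norms and Generalization Bounds

Any upper bound on $\rho$ may be inserted into (4). Cortes et al. (2010) proved $\rho(s)^2\le CR^2\log(2s)/n$. For every norm, this yields

$$W\le CR\sqrt{\frac{D+\mathcal C}n},\qquad\mathcal C=\inf_\pi\sup_{\theta\in\Theta}\sum_m\theta_m\log_+\frac{\theta_m}{D\pi_m}.$$

This special case is a relative-entropy bound of the PAC-Bayesian kind. Theorems 4 and 5 supply its converse. Applied to the coordinate kernels of Section 4.1, they show that for large $n$ it is the worst-case complexity of bounded kernels, up to a constant for symmetric norms and up to $O(\sqrt{\log\log M})$ for all norms.

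The usual Rademacher argument (Bartlett and Mendelson, 2002; Meir and Zhang, 2003) turns Theorem 1 into a risk bound.

**Corollary 8.** *Let $(x_i,y_i)$ be i.i.d. with $y_i\in\{\pm1\}$, and fix $\mathbf k\in\mathcal K^M$ and $\varepsilon\in(0,1]$. Let $V:\mathbb R\to[0,1]$ be $L$-Lipschitz and equal to one on $(-\infty,0]$. With probability at least $1-\delta$, all $h\in H^\Theta_{\mathbf k}$ satisfy*

$$\mathbb P[yh(x)\le0]\le\frac1n\sum_iV(y_ih(x_i))+2L\big((1+2\varepsilon)\Gamma+\Delta_\varepsilon\big)+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

## 5 Conclusion

We determined how accurately the $\ell_1$-norm complexities of subfamilies control the complexity of MKL under another norm. The unavoidable loss is a constant for symmetric norms and has order $\sqrt{\log\log M}$ over all norms. The single functional (4) attains both. For the $\ell_p$-norm, the relevant number of kernels is $2^{p^*}$, however large $M$ is.

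Our lower bounds concern Rademacher complexity, and they are attained by the worst family from the pool. A particular family can have smaller complexity, and a particular loss can permit faster learning.

## Appendix A. Concentration Estimates

**Proof of Lemma 2.** (a) Since $\sum_m\sqrt{\theta_m}\|w_m\|\le1$, every $h\in H^\Theta_{\mathbf k}$ satisfies $|h(x_i)|/n\le v$ and $n^{-2}\sum_i\mathbb Eh(x_i)^2\le v^2$. For suprema of sums of independent centered variables with these two bounds, Klein and Rio (2005, Theorem 1.1(c) and Corollary 1.1) prove

$$\operatorname{Var}Z\le\nu:=v^2+2v\,\mathbb EZ,\qquad\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2\nu+3vx}\Big).$$

The variance bound is the first claim. By the tail bound, with probability at least $1-e^{-t}$,

$$Z-\mathbb EZ\le v\sqrt{2t}+2\sqrt{vt\,\mathbb EZ}+3vt\le\varepsilon\,\mathbb EZ+\frac\tau2(1+t).$$

The exponential moment is therefore at most $2\sqrt e<4$.

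(b) Split a family of at most $\min(Ls,M)$ kernels into at most $L$ families of size at most $s$. Sum their exponential moment bounds and apply Jensen's inequality.

(c) Let $T_k=\sum_i\mathbb Ek(x_i,x_i)$ and $T=\sup_kT_k\ge R^2$. Then $v\le\sqrt T/n$. Moreover, $n^2\mathbb Ef_k^2=T_k$ and

$$n^4\mathbb Ef_k^4\le3\,\mathbb E\Big(\sum_ik(x_i,x_i)\Big)^2\le3(T_k^2+R^2T_k)\le6T^2.$$

Hölder's inequality gives $\mathbb Ef_k\ge(\mathbb Ef_k^2)^{3/2}(\mathbb Ef_k^4)^{-1/2}$. Letting $T_k\to T$ yields $\rho(1)\ge\sqrt T/(n\sqrt6)$. ∎

## Appendix B. A Bound for Independent Gaussian Variables

We use the positions $(j,a,y)$ and the length $L=4^J$ from the proof of Theorem 6. The argument adapts two ideas from information theory: the entropy converse for priority encoding (Albanese et al., 1996) and the blowing-up method (Ahlswede et al., 1976).

**Proposition 9.** *Let $g_1,\dots,g_M$ be independent standard Gaussian variables. For all sufficiently large $J$ and every map $\phi$ from positions to $[M]$,*

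$$\mathbb E\max_{z\in\{\pm1\}^L}\sum_{j=J+1}^{2J}2^{-j}\,\mathbb E_a\,g^2_{\phi(j,a,z_a)}\le C,$$

*where $a$ is uniform on $[L]^{2^j}$ in the $j$-th term.*

**Proof.** *Step 1: reduction to thresholds.* Let $z=z(g)$ be a measurable maximizer, and put $q_{j,l}(g)=\mathbb P_a(g^2_{\phi(j,a,z_a)}>2^l)$. Since $t\le2^J+\sum_{l\ge J}2^l\mathbf 1\{t>2^l\}$, the quantity to be bounded is at most

$$1+\mathbb E\sum_j\sum_{l\ge J}2^{l-j}q_{j,l}.$$

For $l\ge j+2$, a union bound over the patterns $y$ gives $\mathbb Eq_{j,l}\le2^{2^j}e^{-2^{l-1}}\le e^{-2^{l-2}}$. These terms contribute $O(1)$. The terms with $l\le j+1$ and $q_{j,l}<1/J$ contribute at most $4$.

For $J\le l\le2J+1$, define

$$d_l=\min\{2^j:\ J<j\le2J,\ q_{j,l}\ge1/J\},$$

with $\min\emptyset=\infty$. This sequence is nondecreasing in $l$, and the remaining terms sum to at most $2\sum_l2^l/d_l$. Call $l$ *active* if $d_l\le J2^l$. The inactive levels contribute $O(1)$, so it suffices to bound the expectation of

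$$B=\sum_{l\text{ active}}2^l/d_l.$$

We have $B\le2^{J+1}$, and the vector $(d_l)$ takes at most $(J+1)^{J+2}$ values. Values of probability less than $e^{-J^2}$ thus contribute $o(1)$ to $\mathbb EB$. Fix any other value, and let $\widetilde P$ be the law conditioned on it. We show that $B\le16\log2$ for this value. All entropies and mutual informations below refer to $\widetilde P$, with $a$ uniform and independent of $g$.

*Step 2: each active level requires information.* Let $U_l$ be the array of indicators $\mathbf 1\{g_i^2>2^t\}$ for $i\le M$ and $J-1\le t\le l$. Fix an active $l$, and write $d=d_l=2^j$ and $O=(a,z_a)$.

The bounded differences inequality (McDiarmid, 1989) implies

$$\mathbb P(a\in F)\,\mathbb P(\operatorname{dist}(a,F)\ge r)\le e^{-r^2/(2d)}$$

for Hamming distance and every nonempty $F\subset[L]^d$. Take $r=\lceil\sqrt{2d\log(2J)}\rceil$ and $F=\{a':g^2_{\phi(j,a',z_{a'})}>2^l\}$, which has measure at least $1/J$. With probability at least $1/2$, the sequence $a$ is within distance $r$ of $F$.

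Let $\Lambda(a,y)$ be the set of labels $\phi(j,a',y')$ for which $(a'_t,y'_t)\ne(a_t,y_t)$ in at most $r$ places. The event

$$E=\{g_i^2>2^l\text{ for some }i\in\Lambda(O)\}$$

is determined by $(O,U_l)$, and $\widetilde P(E)\ge1/2$. Furthermore,

$$\log|\Lambda|\le r\log(2Ld)=O\big(J\sqrt{J2^l\log J}\big)=o(2^l),$$

uniformly over $l\ge J$.

Define a second law $Q$ for $(O,U_l)$. Draw $(O,U_{l-1})$ as under $\widetilde P$. Then draw $U_l$ from its conditional law given $U_{l-1}$ under the original Gaussian measure. The function $e^{t/2}\mathbb P(g_1^2>t)$ is decreasing, so $\mathbb P(g_1^2>2^l\mid g_1^2>2^{l-1})\le e^{-2^{l-2}}$. By independence of the Gaussian coordinates, $Q(E)\le\max|\Lambda|\,e^{-2^{l-2}}$. Data processing gives

$$\mathrm{KL}(\widetilde P_{O,U_l}\|Q)\ge\tfrac12\log\frac1{Q(E)}-\log2\ge2^{l-3}-o(2^l).$$

By the chain rule, the left-hand side equals $I(O;U_l\mid U_{l-1})$ plus the averaged divergence between the conditional laws of $U_l$ given $U_{l-1}$ under $\widetilde P$ and under the Gaussian measure. That second term is at most $J^2$, because we conditioned on an event of probability at least $e^{-J^2}$. For large $J$, therefore,

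$$I(O;U_l\mid U_{l-1})\ge2^{l-4}.\tag{10}$$

*Step 3: telescoping.* For $a$ uniform on $[L]^d$, put $h_l(d)=\frac1dH(z_a\mid a,U_l)\in[0,\log2]$. This is nonincreasing in $l$. It is also nonincreasing in $d$, being the average over $t\le d$ of the quantities

$$H(z_{a_t}\mid a_1,\dots,a_t,\ z_{a_1},\dots,z_{a_{t-1}},\ U_l),$$

which are nonincreasing in $t$ by exchangeability.

Since $a$ is independent of $g$, inequality (10) says that

$$2^l/d_l\le16\big(h_{l-1}(d_l)-h_l(d_l)\big).$$

For active $l<l'$ we have $h_{l'-1}(d_{l'})\le h_l(d_l)$. Summing over the active levels gives $B\le16\log2$. ∎

## Appendix C. Growth of the $\ell_1$-Profile

We show that $s$ kernels achieve a constant fraction of the complexity of $s^2$ kernels. Studying a maximum through the information carried by its maximizing index goes back at least to Russo and Zou (2016). De et al. (2024) prove a different kind of sparsification result for Gaussian suprema.

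**Proposition 10.** *Under (A), $\rho(s^2)\le C\rho(s)$ for every positive integer $s$.*

**Proof.** Let $S\subset\mathcal K$ have at most $\min(s^2,M)$ elements, and put $\mu=\mathbb EZ_S$. By Lemma 2(b,c), we may assume that $\log s\ge32$ and that $\mu\ge C_0v$ for a large universal constant $C_0$.

Write $\xi_i=(x_i,\sigma_i)$. Let $K=K(\xi)\in S$ be a kernel attaining $Z_S$, and let $h$ be the corresponding maximizer in its unit ball. Choose a random set $T\subset[n]$ by including each index independently with probability $\eta=1/64$. Form $\xi'$ by keeping $\xi_i$ for $i\in T$ and resampling the other coordinates. Then $\xi'$ has the same law as $\xi$, and

$$Y:=\frac1n\sum_i\sigma_i'h(x_i')\le f_K(\xi').$$

Conditionally on $\xi$, the summands are independent. The conditional mean of $Y$ is $\eta Z_S$, and its conditional variance is at most $n^{-2}\sum_ih(x_i)^2+v^2$. Symmetrization and contraction, applied to $t\mapsto t^2$ on $[-R,R]$ over the union of the unit balls, give

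$$\mathbb E\,n^{-2}\sum_ih(x_i)^2\le v^2+4v\mu.$$

By Lemma 2(a), for large $C_0$,

$$\mathbb EY=\eta\mu,\qquad\mathbb EY^2\le\eta^2(\mu+v)^2+2v^2+4v\mu\le4\eta^2\mu^2.\tag{11}$$

Since the $\xi_i$ are independent, every fixed $T$ satisfies $I(K;\xi_T)\le\sum_{i\in T}I(K;\xi_i\mid\xi_1,\dots,\xi_{i-1})$. Averaging over $T$ and using data processing, we get

$$I(K;\xi')\le\eta\,I(K;\xi)\le2\eta\log s.$$

Let $\pi$ be the law of $K$, let $\theta(\xi')$ be its conditional law given $\xi'$, and put $\iota=\log(\theta_K(\xi')/\pi_K)$. Then $\mathbb E\iota=I(K;\xi')$ and $\mathbb E\iota_-\le\mathbb Ee^{-\iota}\le1$. Markov's inequality gives

$$\mathbb P(\iota>\log s)\le2\eta+\frac1{\log s}\le\frac1{16}.$$

For each $\xi'$, apply Lemma 3 to the restriction of $\theta(\xi')$ to $\{k:\theta_k\le s\pi_k\}$. This yields $\mathbb E[f_K(\xi')\mathbf 1\{\iota\le\log s\}]\le2\rho(s)$. On the complementary event, use the Cauchy–Schwarz inequality and (11). Altogether,

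$$\eta\mu\le2\rho(s)+\tfrac14\cdot2\eta\mu,$$

so $\mu\le256\rho(s)$. ∎
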